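# Rényi complexity near the Kauzmann transition of homogeneous Gaussian landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

In solvable glass models, replica computations predict that the Rényi complexities of index $m>1$ vanish at the Kauzmann temperature $T_K$, and that slightly above $T_K$ they equal $m/(m-1)$ times the min-entropy. We prove these laws for every Gaussian landscape with a transitive symmetry whose liquid is strictly stable against small overlaps at $T_K$. No convexity, ultrametricity or formula for the free energy is assumed. In a temperature interval above $T_K$, the number of states heavier than the equilibrium ones has its first-moment exponent wherever that exponent is positive. This determines the Rényi complexity for all real $m\ge1$. The Shannon complexity vanishes linearly at $T_K$, whereas for fixed $m>1$ the Rényi complexity vanishes quadratically. For the Gaussian Edwards–Anderson model in any dimension, we show that the annealed and quenched Franz–Parisi potentials still vanish together, but that the $m/(m-1)$ law for $m$ clones fails unless the potentials are zero.

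## 1 Introduction

The random first-order transition theory [2] describes a supercooled liquid as a mixture of exponentially many states with weights $p_\alpha$. Their Shannon entropy per degree of freedom, the complexity $\Sigma$, should vanish at the Kauzmann temperature $T_K$. A finer description of the weights is given by the Rényi complexity [1,5],

$$\Sigma^{\rm Renyi}(m)=\frac{1}{N(1-m)}\log\sum_\alpha p_\alpha^m .\tag{1}$$

Javerzat, Bertin and Ozawa [1] related Eq. (1) to Monasson's clones [3] and to an $m$-component annealed Franz–Parisi potential [4]. This potential is much cheaper to simulate than the quenched one, which measures $\Sigma$. They studied two random energy models directly, and the spherical $p$-spin model with a replica Ansatz. In each case $\Sigma^{\rm Renyi}(m)$ vanishes at $T_K$, and it *freezes* in a window above $T_K$:

$$\Sigma^{\rm Renyi}(m)=\frac{m}{m-1}\,\Sigma^{\rm Renyi}_\infty,\qquad \Sigma^{\rm Renyi}_\infty=-\frac1N\log\max_\alpha p_\alpha .\tag{2}$$

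They asked what happens in more complicated mean-field models and in finite dimensions. Since Rényi complexities are now measured in simulated liquids [6], one would like to know which of these properties are special to solvable models.

Rigorous work on the states has concentrated on $p$-spin models. For the pure spherical model, Subag [7] proved that the number of deep critical points is close to its mean, and shattering was established in Refs. [8,9]. For Ising models, Boursier [11] obtained Legendre formulas for the probability of finding exceptional TAP states, under convexity and stability assumptions. The closest result to ours is by Auffinger, El Alaoui and Sellke [10]. They showed that a discontinuous transition in a mixed $p$-spin model, under the stability condition used below, makes the quenched Franz–Parisi potential non-monotone just above $T_K$. To our knowledge, these works give neither the Rényi complexity nor Eq. (2).

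Here we treat all Gaussian landscapes with a transitive symmetry whose liquid is strictly stable at $T_K$. This includes non-convex multi-species models and $p$-spin models with arbitrary bounded variance profiles. For temperatures in an interval above $T_K$, we reduce the distribution of the large weights to a first moment and deduce Eq. (2). Section 2 states the results, and Secs. 3 and 4 prove them. Section 5 turns to finite dimensions.

We use planting as in Refs. [9,10,14]. The interpolation in Sec. 4 adapts the replica coupling of Guerra and Toninelli [12] and Latała's argument [13]. Its new feature is that it is applied to exponentially rare states selected by their own free energy. A covering lemma replaces the exchangeability of replicas that those arguments need.

## 2 Rényi complexity and related quantities

### 2.1 Definition of the model

A *homogeneous Gaussian landscape* is given, for each $N$, by a compact subset $X$ of the unit sphere of some $\mathbb R^D$, on which a compact group of orthogonal maps acts transitively. Let $\mu$ be the invariant probability measure and $g$ a standard Gaussian vector. The energy of $x$ is $-\sqrt N\,g\cdot x$. We call the normalized covariance $x\cdot y$ the *overlap*. For $\beta=1/T$, set

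$$W(dx)=W_\beta(dx)=e^{\beta\sqrt N g\cdot x-N\beta^2/2}\mu(dx),\qquad G=W/|W|,$$

where $|W|$ denotes total mass. Thus $G$ is the Gibbs measure and $\mathbb E|W|=1$.

Let $\phi_N(\beta)=N^{-1}\mathbb E\log|W|$. Gaussian integration by parts gives $-\beta\le\phi_N'\le0$. We assume that $\phi_N$ converges to a function $\phi$, which always holds along a subsequence. The liquid phase ends at

$$\beta_K=1/T_K=\sup\{\beta:\phi(\beta)=0\}.$$

Outside Sec. 5 we make one assumption.

**Stability (S).** We have $\beta_K<\infty$, and there are $\Lambda>\beta_K^2$ and $r\in(0,1)$ such that

$$\mu^{\otimes2}(x\cdot y\ge s)\le e^{-N\Lambda s+o(N)}\qquad\text{for every }s\in(0,r].$$

In words, at $T_K$ a small overlap costs more entropy than it gains energy. Appendix A verifies (S) for the following models:

- Ising and spherical mixed $p$-spin models with polynomial covariance $\xi$, no field, and $\beta_K^2\xi''(0)<1$. This is the condition of Ref. [10], and it covers every pure model with $p\ge3$.
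- Multi-species models, convex or not, whose interactions all have degree at least three.
- Ising $p$-spin models, $p\ge3$, with any bounded profile of coupling variances.

Splitting $[s,r]$ into short intervals turns (S) into

$$\int e^{N\lambda(x\cdot y)_+}\,\mathbf 1\{s\le (x\cdot y)_+<r\}\,d\mu^{\otimes2}\le e^{-N(\Lambda-\lambda)s+o(N)}\tag{3}$$

for $0\le\lambda\le\Lambda$ and $0\le s\le r$. We use this together with $\mathbb E\,W^{\otimes2}=e^{N\beta^2x\cdot y}\mu^{\otimes2}$.

### 2.2 States and Franz–Parisi potentials

We call $B(z)=\{y\in X:z\cdot y\ge r\}$ the *ball* around $z\in X$. States are defined greedily. The state $\mathcal C_\alpha$ is a set of largest Gibbs weight among those of the form

$$B(z)\setminus(\mathcal C_1\cup\dots\cup\mathcal C_{\alpha-1}),$$

and $p_\alpha=G(\mathcal C_\alpha)$. The maximum exists by upper semicontinuity. The weights are non-increasing, and they sum to one because finitely many balls cover $X$.

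We compare three versions of the sum in Eq. (1):

$$\sum_\alpha p_\alpha^m,\qquad \int G(B(x))^{m-1}G(dx),\qquad G^{\otimes m}(x^i\cdot x^j\ge r\ \text{ for all }i<j).\tag{4}$$

The second is a correlation sum of Grassberger–Procaccia type [6,15]. The third, for integer $m$, defines the $m$-clone annealed Franz–Parisi potential, minimized over overlaps at least $r$. The last two do not depend on any partition. The corresponding quenched potential is

$$V_N^{\rm Quench}=-\frac1N\int\log G(B(x))\,G(dx).$$

All potentials are in units of temperature.

### 2.3 First-moment complexity

Write

$$b(x)=W(B(x)),\qquad F(x)=N^{-1}\log b(x),\qquad K(x,\cdot)=G(\,\cdot\mid B(x)).$$

In the *planted ensemble* $\mathbb P^*$, the point $x$ has law $\mu$ and $g=\beta\sqrt N x+\zeta$, where $\zeta$ is an independent standard Gaussian vector. For every $h\ge0$,

$$\mathbb E\int h(x,g)\,W(dx)=\mathbb E^*h(x,g).$$

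By transitivity, the planted law of $F$ given $x$ does not depend on $x$. With $\Phi$ the standard normal distribution function, define

$$\Sigma_N(\beta)=-\mathbb E^*F,\qquad \mathbb P^*(F\ge-a)=\Phi\big(-\sqrt N\,\psi_N(a)\big).$$

**Lemma 1.** *For all $a\in\mathbb R$ and $h>0$,*

$$\frac h\beta\le\psi_N(a)-\psi_N(a+h)\le\frac h{\beta r}.\tag{5}$$

*Proof.* Given $x$, the function $F(\zeta)$ is $\beta/\sqrt N$-Lipschitz. Since $x\cdot y\ge r$ on $B(x)$, it also satisfies $F(\zeta+u\sqrt Nx)\ge F(\zeta)+\beta ru$ for $u\ge0$.

If a set has Gaussian measure $\Phi(c)$, its $\varrho$-neighbourhood has measure at least $\Phi(c+\varrho)$, by isoperimetry [16]. Its translate by $v$ has measure at least $\Phi(c-|v|)$, by the shift inequality [17].

The $\sqrt Nh/\beta$-neighbourhood of $\{F\ge-a\}$ lies in $\{F\ge-a-h\}$, which gives the lower bound. The translate of $\{F\ge-a-h\}$ by $\sqrt Nhx/(\beta r)$ lies in $\{F\ge-a\}$, which gives the upper bound. ∎

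The zero of $\psi_N$ is the median of $-F$, so it is within $O(N^{-1/2})$ of $\Sigma_N$. Section 3 shows that $\Sigma_N$ is bounded for $0<\beta\le\beta_K$. For such a $\beta$, every subsequence therefore has a further one on which $\psi_N\to\psi$ locally uniformly. **We take limits along any such subsequence.** Then $\Sigma_N\to\Sigma$ with $\psi(\Sigma)=0$, and

$$\mathbb P^*(F\ge-a)=e^{-NI(a)+o(N)},\qquad I(a)=\tfrac12\psi(a)_+^2.\tag{6}$$

Dividing this mean mass by the weight $e^{-Na}$ of one state gives the *first-moment complexity* $a-I(a)$. When $\Sigma>0$, it has a unique zero $a_*\in(0,\Sigma)$.

### 2.4 Results

Limits of random quantities, including estimates written with $e^{o(N)}$, hold in probability. We write "whp" for "with probability tending to one".

**Theorem 1 (entropy crisis).** *Assume (S). Then $\beta_K>0$. For $0<\beta\le\beta_K$, we have $V_N^{\rm Quench}\to\Sigma$ and*

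$$\tfrac12r^2(\beta_K^2-\beta^2)\le\Sigma\le\tfrac12(\beta_K^2-\beta^2).$$

*For $\beta\ge\beta_K$,*

$$\tfrac18r^4(\beta-\beta_K)^2\le-\phi(\beta)\le\tfrac12(\beta-\beta_K)^2 .$$

Our main result describes the weights.

**Theorem 2 (Rényi complexity).** *Assume (S). There is $\beta_0<\beta_K$, depending only on $\beta_K,\Lambda,r$, such that the following holds for $\beta\in(\beta_0,\beta_K)$.*

*(a) The largest weight is $p_1=e^{-Na_*+o(N)}$, so that $\Sigma_\infty^{\rm Renyi}=a_*$. For $a_*<a\le\Sigma$,*

$$\#\{\alpha:p_\alpha\ge e^{-Na}\}=e^{N(a-I(a))+o(N)}.$$

*(b) For every real $m>1$, the quantities in Eq. (4), the third only for integer $m$, all equal $e^{-N(m-1)\Sigma^{\rm Renyi}(m)+o(N)}$, where*

$$\Sigma^{\rm Renyi}(m)=\min_{a_*\le a\le\Sigma}\Big[a+\frac{I(a)}{m-1}\Big].\tag{7}$$

*Moreover, $-N^{-1}\sum_\alpha p_\alpha\log p_\alpha\to\Sigma$.*

*(c) There is a number $m_c$ such that the freezing law (2) holds in the limit if and only if $m\ge m_c$. It satisfies*

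$$\frac{\sqrt{2a_*}}\beta\le m_c-1\le\frac{\sqrt{2a_*}}{\beta r},\qquad\text{and}\qquad\frac{\Sigma^2}{8\beta^2}\le a_*\le\frac{\Sigma^2}{2\beta^2r^2}.\tag{8}$$

*(d) For $1<m\le1+\sqrt{2a_*}/\beta$, averaging the disorder before taking the logarithm is exact:*

$$\Sigma^{\rm Renyi}(m)=\lim\frac1{N(1-m)}\log\mathbb E\int b^{m-1}dW .$$

As $T\downarrow T_K$, the two theorems give

$$\Sigma\asymp T-T_K,\qquad m_c-1\asymp T-T_K,\qquad\Sigma_\infty^{\rm Renyi}\asymp(T-T_K)^2,$$

with constants independent of the subsequence. Every fixed $m>1$ is therefore frozen in a window above $T_K$.

### 2.5 Special case of the REM

For the random energy model, $X$ is an orthonormal family of $2^N$ vectors and $\beta_K^2=2\log2$. Condition (S) holds for any $r<1/2$, and each ball is a single point. One finds

$$\Sigma=\log2-\frac{\beta^2}2,\qquad I(a)=\frac{(\Sigma-a)_+^2}{2\beta^2},\qquad a_*=\frac{(\beta_K-\beta)^2}2 .$$

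Equation (7) gives $\log2-m\beta^2/2$ up to $m_c=\beta_K/\beta$, and $ma_*/(m-1)$ beyond. This is the result of Ref. [1], and it attains the lower bound on $m_c$ in Eq. (8).

## 3 Free energy and Shannon complexity

This section proves Theorem 1. We repeatedly use Gaussian concentration [16]: a $c$-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-t^2/2c^2}$. In particular, $N^{-1}\log|W|\to\phi(\beta)$.

### 3.1 Upper bound on the complexity

Suppose that $0\le U\le|W_\beta|$, $\mathbb EU\ge1/2$ and $\mathbb EU^2\le e^{o(N)}$ along a subsequence. The Paley–Zygmund inequality gives $\mathbb P(|W_\beta|\ge1/4)\ge e^{-o(N)}$, so $\phi(\beta)=0$ by concentration. By (S) and Eq. (3), this applies to $U=|W_\beta|$ when $\beta^2\le\Lambda r$. Hence $\beta_K>0$.

Let $\bar x$ be the barycentre of $K(x,\cdot)$. Integration by parts in $\zeta$ gives

$$-\Sigma_N'(\beta)=\beta\,\mathbb E^*\big(2x\cdot\bar x-|\bar x|^2\big)\le\beta .$$

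Let $\beta\le\beta_K$, and suppose that $\Sigma_N(\beta)\ge(\beta_K^2-\beta^2)/2+2\delta$ along a subsequence, for some $\delta>0$. Choose $\beta_1>\beta_K$ with $\beta_1^2\le\min(\Lambda,\beta_K^2+2\delta)$. Then $\Sigma_N(\beta_1)\ge\delta$.

At $\beta_1$ we truncate by the weight of the ball, as is done with clusters in Ref. [14], and put $U=W\{b\le1\}$. Concentration gives $\mathbb EU\to1$. Equation (3) gives

$$\mathbb EU^2\le\mathbb E\,W^{\otimes2}(x\cdot y<r)+\mathbb E\int_{\{b\le1\}}b\,dW\le e^{o(N)} .$$

Thus $\phi(\beta_1)=0$, a contradiction. We conclude that

$$\limsup\Sigma_N(\beta)\le\tfrac12(\beta_K^2-\beta^2).\tag{9}$$

### 3.2 Lower bound and free energy

Let $\ell_N(\beta)=N^{-1}\mathbb E^*\log|W|$. The planted density of $g$ is $|W|$. Hence the event that $N^{-1}\log|W|$ is within $\delta$ of $\phi(\beta)$ has planted probability at least $\frac12e^{N(\phi-\delta)}$. On the other hand, $N^{-1}\log|W|$ concentrates around $\ell_N$ under $\mathbb P^*$, by transitivity. Comparing the two bounds gives

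$$\limsup\ell_N(\beta)\le\beta\sqrt{2|\phi(\beta)|}.\tag{10}$$

We claim that, for $\beta_1\ge\beta$ and $\tau=\beta_1^2-\beta^2$,

$$\Sigma_N(\beta)+\ell_N(\beta_1)\ge r^2\tau/2.\tag{11}$$

Write $\mathsf I$ for mutual information under $\mathbb P^*$. Then $\mathsf I(x;g)=N(\beta^2/2-\ell_N(\beta))$. Add an observation $\tilde g=\sqrt{N\tau}\,x+\tilde\zeta$ with independent noise. The pair $(g,\tilde g)$ is equivalent to one observation at $\beta_1$. Draw also $x'$ from $K(x,\cdot)$ at $\beta$, independently of $\tilde\zeta$. The chain rule gives

$$N\big[\tau/2-\ell_N(\beta_1)+\ell_N(\beta)\big]=\mathsf I(x;\tilde g\mid g)\le\mathsf I(x;x'\mid g)+\mathsf I(x;\tilde g\mid g,x').$$

The first term on the right is at most the mean relative entropy of $K(x,\cdot)$ with respect to $G$, which is $N(\Sigma_N(\beta)+\ell_N(\beta))$. For the second, compare the law of $\tilde g$ with the standard Gaussian centred at $\sqrt{N\tau}\,rx'$. This bounds it by

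$$\tfrac12N\tau\,\mathbb E^*|x-rx'|^2\le\tfrac12N\tau(1-r^2).$$

Equation (11) follows.

Taking $\beta_1=\beta_K$ in Eqs. (10) and (11) gives the lower bound on $\Sigma$. Taking $\beta=\beta_K$ and using Eq. (9) gives

$$\beta_1\sqrt{2|\phi(\beta_1)|}\ge\tfrac12r^2\beta_1(\beta_1-\beta_K),$$

which is the lower bound on $-\phi$. The upper bound on $-\phi$ holds because the convex function $\phi(\beta)+\beta^2/2$ lies above its left tangent at $\beta_K$.

Finally, let $\beta\le\beta_K$. The integral of $|F+\Sigma_N|$ against $W$ over $\{|F+\Sigma_N|>\delta\}$ has exponentially small mean. Since $|W|=e^{o(N)}$, we obtain

$$\int\big|N^{-1}\log G(B(x))+\Sigma\big|\,G(dx)\to0.\tag{12}$$

This gives $V_N^{\rm Quench}\to\Sigma$ and completes the proof of Theorem 1. ∎

## 4 Rényi complexity

### 4.1 Choice of constants

Set

$$\kappa=\frac{\Lambda-\beta_K^2}4,\qquad L=\beta_K^2+\kappa,\qquad c_0=\kappa r^2 .$$

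Fix $\theta\in(0,1/2]$ with $(1+\theta)^2\beta_K^2\le L$, and put $c_1=\theta c_0/4$ and $\eta=a_*/\kappa$.

By Theorem 1, $0<a_*<\Sigma\le(\beta_K^2-\beta^2)/2$. We can therefore choose $\beta_0$ so that, for $\beta_0<\beta<\beta_K$,

$$\Sigma\le\frac{c_0}4,\quad\frac{\sqrt{2a_*}}{\beta r}\le\frac\theta2,\quad\eta\le r,\quad a_*+\Lambda\eta<\frac{c_1}2,\quad L\eta\le\frac{\beta r^2}4\sqrt{2a_*}.\tag{13}$$

The last condition can be met because $\eta$ is of order $a_*$, which is much smaller than $\sqrt{a_*}$. Equation (5) shows that

$$I\ \text{ is }\ \frac{\sqrt{2a_*}}{\beta r}\text{-Lipschitz, hence }\frac\theta2\text{-Lipschitz, on }[a_*,\infty).\tag{14}$$

Below, $C$ denotes constants independent of $N$.

### 4.2 Geometry of the balls

Let $\tilde b(x)=W\{y:r^2/2\le x\cdot y<r\}$ be the weight of a shell around $B(x)$. By Eq. (3), for large $N$,

$$\mathbb E^*\tilde b=\mathbb E\,W^{\otimes2}(r^2/2\le x\cdot y<r)\le e^{-c_0N}.\tag{15}$$

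The relation $x\cdot y\ge r$ need not be transitive. The next lemma is our substitute for ultrametricity.

**Lemma 2 (covering).** *For every $z\in X$ and $w>0$,*

$$W\{x\in B(z):b(x)+\tilde b(x)\le w\}\le2w/r^2 .$$

*Proof.* Call this set $A$. Projecting on $z$, and then splitting pairs at overlap $r^2/2$, gives

$$r^2W(A)^2\le\Big|\int_Ax\,dW\Big|^2\le\frac{r^2}2W(A)^2+wW(A).\qquad∎$$

Fix $a\in(a_*,\Sigma)$. We select heavy balls with the soft cutoff

$$f(x)=f_0(b(x)),\qquad f_0(w)=\Big(\frac w{w+e^{-Na}}\Big)^\theta .$$

Let $(fW)K$ be the image of the measure $fW$ under the kernel $K$. Resampling a point inside its ball almost preserves $fW$, in the following sense.

**Lemma 3 (resampling).** *For large $N$, one can write $(fW)K=\nu+e$, where $\nu$ and $e$ are positive measures with*

$$\nu\le CN\,fW,\qquad\mathbb E|e|\le3e^{-c_1N}.$$

*Proof.* Let $\mathcal G=\{\tilde b\le e^{-c_0N/2}\le b\le e^{(\beta^2+c_0)N}\}$. Let $\nu$ and $e$ be the contributions of $x\in\mathcal G$ and $x\notin\mathcal G$.

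If $b<e^{-c_0N/2}$, then $f\le e^{-c_1N}$, because $a\le c_0/4$. The other two ways of leaving $\mathcal G$ each have planted probability at most $e^{-c_0N/2}$. This follows from Eq. (15), the bound $\mathbb E^*b\le e^{N\beta^2}$, and Markov's inequality. The estimate on $e$ follows.

The density of $\nu$ with respect to $W$ at $x'$ is

$$\int_{B(x')\cap\mathcal G}\frac{f_0(b(x))}{b(x)}\,W(dx).$$

Split the domain into $O(N)$ parts of the form $\{w\le b<2w\}$. On such a part $b+\tilde b\le4w$. By Lemma 2 its mass is at most $\min(8w/r^2,\,b(x'))$. Now $f_0(w)$ increases and $f_0(w)/w$ decreases. The part therefore contributes at most

$$\frac8{r^2}\,f_0(w)\min\Big(1,\frac{b(x')}w\Big)\le\frac8{r^2}f_0(b(x')).\qquad∎$$

### 4.3 The heaviest ball

Let $S_\beta=\max_zW_\beta(B(z))$. We need an upper bound on $S_\beta$ that improves at a definite rate upon heating.

**Lemma 4.** *For $t\in[0,1]$ and $\delta>0$, whp*

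$$S_{\beta\sqrt t}\le\exp\big(-N[a_*-\delta+L\eta(1-t)]\big).$$

*Proof.* Put $\beta'=\beta\sqrt t$ and $\tau=\beta^2(1-t)$. Couple the two temperatures by

$$W_\beta(dx)=e^{\sqrt{N\tau}\,\tilde g\cdot x-N\tau/2}\,W_{\beta'}(dx),$$

where $\tilde g$ is an independent standard Gaussian vector. Condition on a realization of $W_{\beta'}$ with $W_{\beta'}(B(z))\ge w$ for some $z$.

The ratio $Q=W_\beta(B(z))/W_{\beta'}(B(z))$ is the density of a mixture of Gaussians centred at points $\sqrt{N\tau}\,x$ with $x\in B(z)$. The half-space $\{\tilde g\cdot z\ge r\sqrt{N\tau}\}$ has probability at least $1/2$ under this mixture. Under the standard law it has probability at most $\frac12e^{-N\tau r^2/2}$. Hence

$$\mathbb E_{\tilde g}\big[Q\,\mathbf 1\{Q>\tfrac12e^{N\tau r^2/2}\}\big]\ge\tfrac12-\tfrac14=\tfrac14 .$$

By Lemma 2 at $\beta$, at least half of the mass $W_\beta(B(z))$ is carried by points with $b+\tilde b>r^2W_\beta(B(z))/4$. Averaging over $W_{\beta'}$ gives

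$$\frac w8\,\mathbb P(S_{\beta'}\ge w)\le\mathbb P^*\Big(b+\tilde b\ge\frac{r^2}8\,w\,e^{N\tau r^2/2}\Big).$$

Take $w=e^{-NA}$ with $A=a_*-\delta+L\eta(1-t)$. Equations (6) and (15) yield

$$\mathbb P(S_{\beta'}\ge e^{-NA})\le e^{N[A-I(A-\tau r^2/2)]+o(N)}+Ce^{N(2A-c_0)} .$$

By Eq. (13), the second term tends to zero, and $A-\tau r^2/2\le a_*-\tau r^2/4$. Equations (5) and (13) then give

$$I(A-\tau r^2/2)\ge\tfrac12\Big(\sqrt{2a_*}+\tfrac14\beta r^2(1-t)\Big)^2\ge a_*+L\eta(1-t)=A+\delta .$$

So the first term also tends to zero. ∎

### 4.4 Interpolation between the first moment and a typical sample

**Proposition 5.** *For $a>a_*$, we have $W\{b\ge e^{-Na}\}=e^{-NI(a)+o(N)}$. For $a<a_*$, the set $\{b\ge e^{-Na}\}$ is empty whp.*

*Proof.* The second statement is Lemma 4 at $t=1$. The upper bound in the first is Markov's inequality.

For the lower bound, fix $a\in(a_*,\Sigma)$ and let $Y=\int f\,dW$. The cutoff $f$ is within a factor two of $\min(1,e^{N\theta(F+a)})$. Laplace's method with Eqs. (6) and (14) gives

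$$\mathbb EY=e^{-NI(a)+o(N)},\qquad\mathbb E\int_{\{F<-a-\delta\}}f\,dW\le e^{-N(I(a)+\theta\delta/2)+o(N)} .$$

It suffices to prove that

$$Y=e^{o(N)}\,\mathbb EY.\tag{16}$$

Indeed, this gives $W\{F\ge-a-\delta\}\ge e^{-NI(a)-o(N)}$ for all $\delta>0$. The lower bound for every $a>a_*$ then follows from continuity of $I$ and monotonicity.

**Step 1: the interpolation.** Write $g=g_1$, where $(g_t)$ is a Brownian motion in $\mathbb R^D$ with filtration $\mathcal F_t$. The measure $W^t=\mathbb E[W\mid\mathcal F_t]$ has the law of $W_{\beta\sqrt t}$. The density $M(x)$ of $fW$ with respect to $\mu$ satisfies

$$\nabla_g\log M(x)=\beta\sqrt N\,\big(x+\vartheta(x)\bar x\big),\qquad\vartheta(x)=\frac{\theta e^{-Na}}{b(x)+e^{-Na}}\in[0,\theta].$$

Define a random measure on triples $(x,x',\vartheta)$ by

$$\int h\,d\Pi_t=\mathbb E\Big[\iint h(x,x',\vartheta(x))\,f(x)W(dx)K(x,dx')\ \Big|\ \mathcal F_t\Big].$$

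Its mass is $Y_t=\mathbb E[Y\mid\mathcal F_t]$. Its $x$-marginal $\pi_t$ has density $M_t(x)=\mathbb E[M(x)\mid\mathcal F_t]$, and $\pi_t\le W^t$.

Let $\gamma=a_*-I(a)$, which is positive. Set

$$\varepsilon=\min\Big(\kappa,\frac\gamma{8\eta}\Big),\qquad\lambda_t=\varepsilon+L(1-t)\le\Lambda,\qquad\rho(s)=\min(s_+,\eta).$$

We couple two triples $(x,x',\vartheta)$ and $(y,y',\tilde\vartheta)$ through

$$Z_t=\int e^{N\lambda_t\rho(x\cdot y)}\,d\Pi_t^{\otimes2}\ \ge\ Y_t^2 .$$

Let $\langle\cdot\rangle_c$ be the corresponding normalized average, and $\langle\cdot\rangle_0$ the average without the coupling. Put

$$u=x+\vartheta x',\qquad v=y+\tilde\vartheta y',$$

$$\Delta_N(t)=\frac1N\mathbb E\log\frac{\mathbb EY}{Y_t},\qquad\chi_N(t)=\frac1N\mathbb E\log\frac{Z_t}{(\mathbb EY)^2}.$$

We have $dM_t(x)=\mathbb E[\nabla_gM(x)\mid\mathcal F_t]\cdot dg_t$. Apply Itô's formula to $\log Y_t$ and $\log Z_t$. The stochastic integrals have bounded integrands, so

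$$\Delta_N'=\frac{\beta^2}2\,\mathbb E\langle u\cdot v\rangle_0,\qquad\chi_N'=\mathbb E\big\langle\beta^2u\cdot v-L\rho(x\cdot y)\big\rangle_c-\frac{\beta^2}2\,\mathbb E\big|\langle u+v\rangle_c\big|^2.\tag{17}$$

By transitivity, $M_0(x)=\mathbb EY$ for every $x$. Thus $\Delta_N(0)=0$. Also $\chi_N(0)\to0$, by Eq. (3), condition (S) and $\eta\le r$.

Since $0\le\Delta_N'\le L/2$, we may pass to a subsequence on which $\Delta_N\to\Delta$ uniformly. Let $t_1$ be the largest $t\le1$ with $\Delta(t)\le\gamma/4$, and fix $t\le t_1$. The function $\log Y_t$ is $\sqrt{NL}$-Lipschitz in $g_t$. By concentration, whp

$$Y_t\ge e^{-N(a_*-\gamma/2)}.\tag{18}$$

**Step 2: overlaps above $\eta$ are negligible.** Let $R$ be any of the four overlaps $x\cdot y$, $x'\cdot y$, $x\cdot y'$, $x'\cdot y'$. Take conditional expectations in Lemma 3, and write $e_t=\mathbb E[e\mid\mathcal F_t]$. For every bounded $h\ge0$, we get

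$$\int h(R)\,d\Pi_t^{\otimes2}\le(CN)^2\int h(x\cdot y)\,d\pi_t^{\otimes2}+2\|h\|_\infty Y_t|e_t|.\tag{19}$$

Whp $|e_t|\le e^{-c_1N/2}$. Equations (13) and (18) therefore give

$$e^{N\lambda_t\eta}\,|e_t|/Y_t\to0.\tag{20}$$

Next, since $\pi_t\le W^t$,

$$\pi_t^{\otimes2}(x\cdot y\ge\eta)\le(W^t)^{\otimes2}(\eta\le x\cdot y<r)+Y_t\max_zW^t(B(z)).$$

Multiply by $e^{N\lambda_t\eta}$ and consider the two terms separately.

- We have $\Lambda-t\beta^2-\lambda_t\ge2\kappa$. By Eq. (3), the first term has mean at most $e^{-2N\kappa\eta+o(N)}=e^{-2Na_*+o(N)}$.
- By Lemma 4 with $\delta=\gamma/8$, the second term is whp at most $Y_te^{-N(a_*-\gamma/4)}$. The gain $L\eta(1-t)$ in that lemma cancels the time-dependent part of $\lambda_t\eta$.

By Eq. (18), both are exponentially smaller than $Y_t^2$. Together with Eqs. (19) and (20), this gives $e^{N\lambda_t\eta}\,\Pi_t^{\otimes2}(R\ge\eta)/Y_t^2\to0$. Consequently,

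$$\langle\mathbf 1\{R\ge\eta\}\rangle_0\to0,\qquad\langle\mathbf 1\{R\ge\eta\}\rangle_c\to0.\tag{21}$$

**Step 3: one coupling controls all four overlaps.** Apply Eq. (19) with $h=e^{N\lambda_t\rho}$ and use Eq. (20). Whp,

$$\int e^{N\lambda_t\rho(R)}\,d\Pi_t^{\otimes2}\le CN^2Z_t .$$

Jensen's inequality under each of the two averages gives, whp,

$$\langle\rho(R)\rangle_c\le\langle\rho(x\cdot y)\rangle_c+o(1),\qquad\langle\rho(R)\rangle_0\le\frac1{N\varepsilon}\log\frac{Z_t}{Y_t^2}+o(1).\tag{22}$$

All quantities in Eqs. (21) and (22) are bounded, so these estimates also hold in expectation.

**Step 4: closing the inequalities.** The product $u\cdot v$ is a combination of the four overlaps, with non-negative coefficients at most $1,\theta,\theta,\theta^2$. Moreover, $R\le\rho(R)+\mathbf 1\{R\ge\eta\}$ and $\beta^2(1+\theta)^2\le L$.

Equations (17), (21) and the first bound in Eq. (22) give $\limsup\chi_N'(t)\le0$ for $t\le t_1$. Since $\chi_N'\le L$, Fatou's lemma gives $\limsup\chi_N(t)\le0$ on $[0,t_1]$. The second bound in Eq. (22) then yields

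$$\Delta_N'(t)\le\frac L{2\varepsilon}\big(\chi_N(t)+2\Delta_N(t)\big)+o(1)\le\frac L\varepsilon\Delta(t)+o(1).$$

By Fatou's lemma again, $\Delta(t)\le(L/\varepsilon)\int_0^t\Delta$ on $[0,t_1]$. Gronwall's lemma gives $\Delta=0$ there. By continuity, $t_1=1$.

Every subsequential limit thus has $\Delta(1)=0$. Concentration of $\log Y$ gives Eq. (16). ∎

### 4.5 From balls to states and clones

We now prove Theorem 2. Since $|W|=e^{o(N)}$ and $I$ is continuous, we may use $W$ and $G$ interchangeably in exponential estimates.

**Weights of the states.** We first show that

$$\sum_\alpha p_\alpha\mathbf 1\{p_\alpha\ge e^{-Na}\}=e^{-NI(a)+o(N)}\qquad(a_*<a\le\Sigma).\tag{23}$$

By monotonicity and continuity, it suffices to treat $a<\Sigma$. Put $w=e^{-Na}$.

Each state lies in a ball. If its $W$-mass is at least $w$, Lemma 2 shows that half of this mass lies in $\{b+\tilde b>r^2w/4\}$. By Eqs. (6) and (15), that set has mean mass at most $e^{-NI(a)+o(N)}+Ce^{N(a-c_0)}$. The second term is negligible because $a+I(a)\le2\Sigma<c_0$. This proves the upper bound.

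For the lower bound, let $U$ be the union of the states of $W$-mass at least $w/2$. By the greedy construction, $W(B(x)\setminus U)<w/2$ for every $x$. If $b(x)\ge w$, it follows that $K(x,U)\ge1/2$, and also $f(x)\ge1/2$. Lemma 3 gives

$$\tfrac14W\{b\ge w\}\le(fW)K(U)\le CN\,W(U)+|e| .$$

The last term is negligible because $I(a)<a_*<c_1/2$. Proposition 5 now proves Eq. (23).

Together with Lemma 4, this identifies $p_1$. The number of states with $p_\alpha\ge e^{-Na}$ is at most $e^{Na}$ times their mass. Since $I$ is strictly decreasing on $[a_*,\Sigma]$, almost all of this mass belongs to states lighter than $e^{-N(a-\delta)}$, for any $\delta>0$. This gives the matching lower bound and proves (a).

**Rényi sums.** Let $p(x)$ be the weight of the state containing $x$. The first two quantities in Eq. (4) are the $G$-averages of $p(x)^{m-1}$ and $G(B(x))^{m-1}$. Whp, neither weight exceeds $e^{-N(a_*-\delta)}$. Their tails down to $e^{-N\Sigma}$ are given by Eq. (23) and Proposition 5. Smaller weights contribute at most $e^{-N(m-1)\Sigma}$. Splitting $[a_*,\Sigma]$ into short intervals gives Eq. (7) for both.

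**Clones.** The third quantity in Eq. (4) is at most the second. For the converse, note that among any $k\ge2/r^2$ points of a ball, two have overlap at least $r^2/2$. Otherwise,

$$k^2r^2\le\Big|\sum_ix^i\Big|^2<k+k^2r^2/2,$$

which is impossible. By Ramsey's theorem, there is $n=n(m,r)$ such that any $n$ points of a ball contain $m$ points with all overlaps at least $r^2/2$. Hence $m$ independent samples from one state have this property with probability at least $\binom nm^{-1}$.

Consider the states with $p_\alpha\ge e^{-N\Sigma}$. By Eq. (15), two samples from such a state have overlap in $[r^2/2,r)$ with probability at most $e^{-N(c_0-2\Sigma)+o(N)}\to0$, uniformly in $\alpha$. The third quantity is therefore whp at least

$$\frac12\binom nm^{-1}\sum_\alpha p_\alpha^m\,\mathbf 1\{p_\alpha\ge e^{-N\Sigma}\},$$

which has the exponent (7).

**Shannon entropy.** Equation (23) gives the lower bound $\Sigma$. For the upper bound, let $A=\{x:p(x)<w,\ G(B(x))\ge w'\}$. The greedy construction gives

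$$w'G(A)\le\int_AG(B(x))\,G(dx)=\int G(A\cap B(y))\,G(dy)\le w .$$

Take $w=e^{-N(\Sigma+2h)}$ and $w'=e^{-N(\Sigma+h)}$, and integrate over $h>0$. We obtain

$$\int\Big(-\frac{\log p(x)}N-\Sigma\Big)_+dG\le2\int\Big(-\frac{\log G(B(x))}N-\Sigma\Big)_+dG+\frac2N .$$

The right side tends to zero by Eq. (12). This completes (b).

**Freezing.** Since $I(a_*)=a_*$, Eq. (2) holds exactly when $a_*$ is a minimizer in Eq. (7). This means $m\ge m_c$, where

$$m_c-1=\sup_{a_*<a\le\Sigma}\frac{I(a_*)-I(a)}{a-a_*}.$$

Equation (14) gives the upper bound on $m_c$. Letting $a\downarrow a_*$ and using Eq. (5) gives the lower bound.

Applying Eq. (5) between $a_*$ and $\Sigma$ gives

$$\beta r\sqrt{2a_*}\le\Sigma-a_*\le\beta\sqrt{2a_*}.$$

Equation (13) implies $a_*\le\beta\sqrt{2a_*}$. The bounds on $a_*$ follow, which proves (c).

**Replica-symmetric range.** By Eq. (6) and the Gaussian tails of $F$, the limit in (d) is the minimum in Eq. (7) taken over all real $a$. Values $a>\Sigma$ cannot lower it. For $a<a_*$ and $m$ as in (d), Eq. (5) gives

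$$I(a)-I(a_*)\ge\frac{\sqrt{2a_*}}\beta\,(a_*-a)\ge(m-1)(a_*-a),$$

so these values cannot lower it either. This completes the proof of Theorem 2. ∎

## 5 Finite-dimensional systems

We now ask which of the two observations of Ref. [1] survives on a lattice. Condition (S) is not used in this section.

### 5.1 The potentials vanish together

Let $A\subset X\times X$ be a Borel set invariant under the symmetry group, with sections $A(x)$ of positive measure. Define

$$\Sigma_A=-\frac1N\mathbb E\int\log G(A(x))\,dG,\qquad\Sigma_A(m)=\frac1{N(1-m)}\mathbb E\log\int G(A(x))^{m-1}dG .$$

**Proposition 6.** *For every homogeneous Gaussian landscape, every $N$, every $\beta>0$ and every $m>1$,*

$$\min\Big(\frac{\Sigma_A}2,\ \frac{\Sigma_A^2}{8\beta^2(m-1)}\Big)\le\Sigma_A(m)\le\Sigma_A .$$

*Proof.* The upper bound is Jensen's inequality. For the lower bound we use the concavity of the logarithm of a Gibbs weight in the disorder, which also appears in Ref. [18].

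Draw $g$, and then draw $x$ from $G$. Given $x$, the density of $g$ is proportional to

$$\exp\big(-|g|^2/2+\beta\sqrt Ng\cdot x-\log|W|\big),$$

and $\log|W|$ is convex. By the Bakry–Émery criterion and Herbst's argument [16], any $c$-Lipschitz function $h$ satisfies $\log\mathbb Ee^{\lambda(h-\mathbb Eh)}\le\lambda^2c^2/2$ under this law.

Take $h=\log G(A(x))$, for which $c=2\beta\sqrt N$. By transitivity, its conditional mean is $-N\Sigma_A$. Since $h\le0$, Jensen's inequality gives

$$(m-1)\Sigma_A(m)\ge\lambda\Sigma_A-2\beta^2\lambda^2\qquad(0\le\lambda\le m-1).$$

Choose $\lambda=\min(m-1,\Sigma_A/4\beta^2)$. ∎

The Gaussian Edwards–Anderson model on a connected graph with $N$ bonds is homogeneous. Here $x=(\sigma_i\sigma_j/\sqrt N)_{ij}$, and the group consists of spin flips. Let $A$ be the set of pairs whose spin overlap has modulus at least $q$. With $m=2$, Proposition 6 shows that the annealed and quenched potentials vanish together, in any dimension and at any temperature. Theorem 2 shows that the exponent two in the lower bound is optimal among homogeneous landscapes.

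### 5.2 The freezing law fails

Consider the zero-field Gaussian Edwards–Anderson model on a cube of $\mathbb Z^d$ with $n$ sites and free boundary. For integer $m\ge2$ and $q\in(0,1)$, the $m$-clone potential is

$$V_m(q)=-\lim_{n\to\infty}\frac1n\mathbb E\log G^{\otimes m}\big(\sigma^i\cdot\sigma^j\ge nq\ \text{ for all }i<j\big).$$

With the identification $\Sigma^{\rm Renyi}(m)=V_m/(m-1)$ of Ref. [1], Eq. (2) says that $V_m/m$ does not depend on $m$.

**Proposition 7.** *For every $d$, every finite $\beta$, every integer $m\ge2$ and every $q\in(0,1)$, the limit exists. If $V_m(q)>0$, then*

$$\frac{V_{m+1}(q)}{m+1}>\frac{V_m(q)}m .$$

*Proof.* Let $U_m$ be the mean of the pair overlaps of $m$ clones, and let

$$P_m(\epsilon)=\lim_{n\to\infty}\frac1{mn}\mathbb E\log\int e^{\epsilon mnU_m}dG^{\otimes m}.$$

We first check that the limits exist and that

$$V_m(q)/m=\sup_{\epsilon\ge0}\,[\epsilon q-P_m(\epsilon)].\tag{24}$$

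Delete the bonds between blocks of side $k$. This changes both normalized logarithms by $O(1/k)$, uniformly in $q$ and $\epsilon$. The blocks are now independent. Under the $\epsilon$-tilted measure, all pair overlaps concentrate at a common value, which increases continuously from $0$ to $1$ with $\epsilon$. Cramér's change of measure and the exponential Markov inequality give Eq. (24) for the cut system. Now let $k\to\infty$.

Next we show that $P_m(\epsilon)>P_{m+1}(\epsilon)$ for $\epsilon>0$, by keeping the remainder in Han's inequality [19]. Fix the couplings and consider the tilted measure of $m+1$ clones. Let $D_j$ be the relative entropy of its $j$-clone marginal with respect to $G^{\otimes j}$. Then

$$D_j-D_{j-1}=D_1+i_j,\qquad i_j=\mathsf I(\sigma^j;\sigma^1,\dots,\sigma^{j-1}).$$

By exchangeability, $0=i_1\le i_2\le\dots\le i_{m+1}$. Use the $m$-clone marginal as a trial measure in the Gibbs variational principle. The finite-volume difference $n(P_m-P_{m+1})$ is then at least the disorder average of

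$$\frac{D_{m+1}}{m+1}-\frac{D_m}m\ \ge\ \frac{i_{m+1}}{m(m+1)} .$$

Write $\sigma=\sigma^{m+1}$ and $\omega=(\sigma^1,\dots,\sigma^m)$, and split the lattice into its even and odd sites, $E$ and $O$. The chain rule and conditional independence give

$$i_{m+1}\ge\mathsf I(\sigma_E;\omega_E\mid\sigma_O,\omega_O)=\sum_{v\in E}\mathsf I(\sigma_v;\omega_v\mid\sigma_O,\omega_O).$$

Given the odd sites, the $m+1$ spins at $v$ are in local fields and have pair coupling $2\epsilon/m>0$. Their mutual information is positive and continuous in the fields. It is therefore bounded below whenever all bonds at $v$ have modulus at most one. Such sites have positive density, so $P_m(\epsilon)>P_{m+1}(\epsilon)$.

Finally, restricting to identical clones gives $P_m(\epsilon)\ge\epsilon-\log2$. The supremum in Eq. (24) is thus attained, and it is attained at some $\epsilon>0$ if $V_m(q)>0$. Using the same $\epsilon$ for $m+1$ clones proves the claim. ∎

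## 6 Conclusion and discussion

In a homogeneous Gaussian landscape, strict stability of the liquid at $T_K$ forces the behaviour found in Ref. [1]. Just above $T_K$, the heavy states are counted by a first moment. The Rényi complexity is replica symmetric for $m$ very close to one, and it is set by the heaviest state once $m-1$ exceeds a multiple of $T-T_K$.

This also settles how well the annealed Franz–Parisi potential approximates the quenched one in these models. It vanishes at the correct temperature, but it is of order $\Sigma^2$, so the ratio of the two tends to zero. It is the square root of the annealed potential that is comparable to $T-T_K$. In the Edwards–Anderson model the two potentials still vanish together, while exact freezing is lost. That statement concerns clone potentials at a common overlap, and does not cover entropies defined from patches or inherent structures.

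Theorem 2 has several limitations. It covers an interval above $T_K$, and not the whole range up to the dynamical transition. We have not evaluated $I$ in closed form for the $p$-spin model. Our states are defined statically, and we make no claim about their lifetimes. The range $m<1$ also remains open. It requires selecting states lighter than the equilibrium ones, whereas Lemma 3 needs an increasing cutoff.

## A Stability of the examples

In each example, $x$ is the normalized vector of monomials in the Hamiltonian, and spin flips or rotations act transitively. The mean ground-state energy is $O(N)$, so $\beta_K<\infty$. For two uniform Ising or spherical configurations, the spin overlap $q$ satisfies $\mathbb P(|q|\ge u)\le2e^{-Nu^2/2}$.

**Mixed $p$-spin models.** Here $x\cdot y=\xi(q)=\sum_{k\ge2}\gamma_k^2q^k$, with $\xi(1)=1$. For $|q|\le u$ we have $\xi(q)\le(\gamma_2^2+u)q^2$. Hence

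$$\mu^{\otimes2}(x\cdot y\ge s)\le2\exp\Big(-N\min\Big[\frac{u^2}2,\ \frac s{\xi''(0)+2u}\Big]\Big).$$

If $\beta_K^2\xi''(0)<1$, condition (S) follows by taking $u$ small and then $r$ small.

**Multi-species models.** Take finitely many Ising or spherical species with positive proportions. Let $\xi$ be a polynomial in their overlaps $q_j$, with non-negative coefficients summing to one and no term of degree below three. Then $\xi\le\max_j|q_j|^3$, so

$$\mu^{\otimes2}(x\cdot y\ge s)\le Ce^{-cNs^{2/3}} .$$

Any $\Lambda$ is allowed once $r$ is small.

**Arbitrary variance profiles.** Let the energy be $-\sum_eJ_eg_e\prod_{i\in e}\sigma_i$, summed over subsets $e$ of size $p\ge3$. Assume $\sum_eJ_e^2=N$ and $J_e^2\le CN^{1-p}$.

The overlap is a polynomial in the independent signs $\sigma_i\sigma_i'$, with coefficients in $[0,CN^{-p}]$. Every monomial in these signs has non-negative mean. For even $k$, it follows that

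$$\int(x\cdot y)^k\,d\mu^{\otimes2}\le C^k\,\mathbb E\,q^{pk}\le C^k(pk/N)^{pk/2}.$$

Markov's inequality, with $k$ a small multiple of $Ns^{2/p}$, gives

$$\mu^{\otimes2}(x\cdot y\ge s)\le e^{-cNs^{2/p}+o(N)}.$$

Since $2/p<1$, condition (S) holds.
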